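\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\Q{\mathbb{Q}}
\newcommand\sym{\mathcal{S}}
\newcommand\scp[1]{\langle #1\rangle}
\newcommand\norm[1]{\lVert #1\rVert}
\newcommand\opnorm[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand\wh{\widehat}
\newcommand\wt{\widetilde}
\DeclareMathOperator\dist{d}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\lin{lin}
\DeclareMathOperator\init{in}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Prop}[equation]{Proposition}
\newtheorem{Cor}[equation]{Corollary}
\newtheorem{Lem}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[equation]{Definition}
\newtheorem{Rem}[equation]{Remark}
\newtheorem{Exm}[equation]{Example}

\title[Exact certificates for ill-posed semidefinite programs]{Semidefinite programming: exact certificates and a condition number for ill-posed instances}
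\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We attach to every linear space of real symmetric matrices a canonical matrix of H\"older exponents, and a condition number that is finite even if the feasibility problem is ill-posed. After homogenization, the exponent matrix determines the feasibility type of a semidefinite program. For rational data, we give a deterministic algorithm that finds this type, a number field, and a two-sided graded facial reduction certificate over that field. Its bit complexity is polynomial in the input size, the logarithm of the condition number, and the degree and logarithmic height of the exponent matrix. These parameters can be exponentially large. However, no genericity or constraint qualification is assumed, the field is not given in advance, and the bound contains no factor exponential in the singularity degree. If the relative gaps between the exponents are at least inverse polynomial, the running time is polynomial in the input size and the size of the shortest graded certificate over any real number field.
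\end{abstract}

\maketitle

\section{Introduction}

The \emph{feasibility problem} of semidefinite programming asks whether an affine space of real symmetric matrices contains a positive semidefinite one. Both answers have exact certificates: a feasible point, or a sequence of supporting hyperplanes obtained by facial reduction. Naldi and Sinn \cite{NS} derived certificates of the second kind by homogenization. They also singled out the \emph{stably infeasible} programs, for which one rational hyperplane suffices. This paper is about finding certificates for the programs that are neither strongly feasible nor stably infeasible.

These ill-posed programs present three difficulties. Their classical condition number is infinite, so the usual complexity bounds say nothing. Their certificates may be irrational, with entries in a number field that is not visible in the data \cite[Example~3.8]{NS}. Finally, if $k+1$ steps of facial reduction are needed, a numerical solution with residual $\mu$ can have an error of order $\mu^{1/2^k}$. So exponentially many digits may be spent before one digit of the solution is correct, even when the exact answer is short.

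We treat the three difficulties with one object. We show that the primal and dual H\"older error bounds of a homogeneous program are exactly complementary, and that both are described by one symmetric matrix $H$. The best constant in these bounds is a condition number that is always finite. The eigenspaces of $H$ appear one after the other along the central path. Each can be recognized exactly as soon as it appears, and from then on no digits have to be spent on it. This allows us to follow the path to doubly exponentially small parameters with numbers of polynomial length.

\subsection{Main results}
In Section~\ref{sec:exp} we define the exponent matrix $H$ and the condition number $\kappa$ of a linear space of symmetric matrices. Theorem~\ref{thm:exp} states that $H$ exists and is unique. For well-posed instances $H$ is $0$ or $I$, and $\kappa$ is the Grassmann condition number up to a dimension factor. Proposition~\ref{prop:types} reads off all the feasibility types of \cite{NS} from $H$.

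In Section~\ref{sec:cert} we introduce graded certificates. These are pairs of facial reduction sequences, for a space and for its orthogonal complement, that run through the same weighted flag in opposite directions. They always exist, they determine $H$, and they bound $\kappa$ (Theorem~\ref{thm:cert}). For rational data, the field generated by the entries of $H$ is the smallest field over which a graded certificate exists (Proposition~\ref{prop:rational}).

The main result is Theorem~\ref{thm:main} in Section~\ref{sec:alg}. For every rational instance, a deterministic algorithm computes this field and a graded certificate over it. The number of bit operations is polynomial in the input size, in $\log\kappa$, in the degree of the field and in the logarithmic height of $H$. The last three quantities need not be known. By Corollary~\ref{cor:output}, the running time is also polynomial in the input size, the size of the shortest graded certificate over any real number field, and the inverse of the least relative gap between the exponents. This gap is at least $1/2$ for the exponents $1,\frac12,\frac14,\ldots$ of the standard examples of high singularity degree.

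We do not settle the worst-case complexity of semidefinite feasibility. The limits of the result are listed in Remark~\ref{rem:limits}.

\subsection{Previous work}
Facial reduction is due to Borwein and Wolkowicz \cite{BW}, and Ramana \cite{Ramana} showed that infeasibility has certificates of polynomial size in the real number model. In the Turing model, the problem is at least as hard as comparing numbers given by arithmetic circuits \cite{TV}, and it lies in the counting hierarchy \cite{Meiburg}. Bounds in terms of the distance to ill-posedness \cite{Renegar,EF,AB} apply only to well-posed instances.

The exact algorithms of \cite{PK,HNS16,HNS21} have complexity bounds that are exponential when the matrix size and the number of variables both grow. These bounds do not improve when the answer is short. Rounding methods recover an exact face from a numerical solution \cite{DLM,CLL}, and the hybrid method of \cite{KNZ} certifies feasibility from one. They start from a point close to an exact solution, and computing such a point is part of our task. We recognize algebraic numbers by the algorithm of Kannan, Lenstra and Lov\'asz \cite{KLL}.

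H\"older error bounds in terms of the singularity degree are due to Sturm \cite{Sturm}; see \cite{Pataki} for recent work on forward and backward errors. Orders of eigenvalues along central paths are studied in \cite{SWW}, and semialgebraic properties of central paths in \cite{BM,MST}. The closest relative of a graded certificate is the echelon form of Pataki and Touzov \cite{PT} for weakly infeasible programs. It also has two sequences of matrices, but these need not share a flag and carry no weights. Theorem~\ref{thm:exp} is a semidefinite analogue of the Goldman--Tucker theorem \cite{GT}, and it resembles Kempf's theorem on optimal one-parameter subgroups \cite{Kempf}. The idea of splitting the variables into layers at large gaps comes from the linear programming algorithm of Vavasis and Ye \cite{VY}.

\section{The exponent matrix}\label{sec:exp}

We write $\sym^d$ for the space of real symmetric $d\times d$ matrices, with inner product $\scp{X,Y}=\tr(XY)$, norm $\norm{\cdot}$ and distance $\dist$. The operator norm is $\opnorm{\cdot}$. For $H\in\sym^d$ and $\mu>0$ we put $\mu^H=\exp(H\ln\mu)$, and $\log$ is the logarithm to base $2$. We often use that for $X\succeq0$ and $Z\succ0$,
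\begin{equation}\label{eq:trace}
\scp{X,Z^{-1}}\le c\quad\text{implies}\quad X\preceq cZ.
\end{equation}

\subsection{Complementary error bounds}
Let $W\subset\sym^d$ be a linear space. For $0<\mu\le1$, its approximate solutions with residual $\mu$ form the set
\[
N_\mu(W)=\{X\succeq0 : \norm X\le1,\ \dist(X,W)\le\mu\}.
\]

\begin{Def}\label{def:exp}
A matrix $H\in\sym^d$ is an \emph{exponent matrix} of $W$ if there is $\kappa\ge1$ such that, for all $0<\mu\le1$,
\[
X\preceq\kappa\,\mu^{H}\ \text{ for all }X\in N_\mu(W),\qquad
Y\preceq\kappa\,\mu^{I-H}\ \text{ for all }Y\in N_\mu(W^\perp).
\]
The least such $\kappa$ is the \emph{condition number} $\kappa(W)$.
\end{Def}

\begin{Thm}\label{thm:exp}
Every linear space $W\subset\sym^d$ has exactly one exponent matrix $H=H(W)$. It satisfies $0\preceq H\preceq I$ and $H(W^\perp)=I-H$. The range of every positive semidefinite matrix in $W$ is contained in $\ker H$, and one of these matrices has range $\ker H$.
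\end{Thm}

We need two lemmas. The first concerns a standard infeasible central path.

\begin{Lem}\label{lem:center}
For $0<\mu\le1$ there is a unique $X(\mu)\succ0$ with
\[
X(\mu)\in W+\mu I\quad\text{and}\quad Y(\mu):=\mu X(\mu)^{-1}\in W^\perp+\mu I.
\]
We have $\tr X(\mu)\le2d$ and $X(\mu)/(2d)\in N_\mu(W)$, and every $X\in N_\mu(W)$ satisfies $X\preceq4d\,X(\mu)$. The same holds for $Y(\mu)$ and $W^\perp$.
\end{Lem}

\begin{proof}
The function $\tr X-\ln\det X$ is strictly convex on the positive definite matrices in $W+\mu I$, and its sublevel sets are compact. Its unique minimizer is characterized by $I-X^{-1}\in W^\perp$. This gives existence and uniqueness. Expanding $\scp{X(\mu)-\mu I,Y(\mu)-\mu I}=0$ yields $\tr X(\mu)+\tr Y(\mu)=d(1+\mu)\le2d$. Hence $X(\mu)/(2d)\in N_\mu(W)$ and $Y(\mu)/(2d)\in N_\mu(W^\perp)$.

If $X\in N_\mu(W)$ and $Y\in N_\mu(W^\perp)$, decomposing both along $W\oplus W^\perp$ gives $\scp{X,Y}\le2\mu$. For $Y=Y(\mu)/(2d)$ this reads $\scp{X,X(\mu)^{-1}}\le4d$, and \eqref{eq:trace} applies. The claim for $W^\perp$ is symmetric.
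\end{proof}

\begin{Lem}\label{lem:limit}
There is $H\in\sym^d$ with rational eigenvalues in $[0,1]$ such that
\[
M(\mu):=\mu^{-H/2}X(\mu)\mu^{-H/2}
\]
converges to a positive definite matrix $M_0$ as $\mu\to0$.
\end{Lem}

\begin{proof}
The map $\mu\mapsto X(\mu)$ is semialgebraic. By Puiseux expansion \cite[Chapter~3]{BPR}, for every $v\neq0$ there are $c_v>0$ and $w(v)\in\Q$ with $v^TX(\mu)v=(c_v+o(1))\mu^{w(v)}$. The trace bounds give
\begin{equation}\label{eq:crude}
\tfrac{\mu}{2d}\,I\preceq X(\mu)\preceq2d\,I,
\end{equation}
so $0\le w(v)\le1$. The sets
\begin{equation}\label{eq:flag}
V_a=\{v\in\R^d : v^TX(\mu)v=O(\mu^a)\}
\end{equation}
form a decreasing family of linear spaces. For each value $w$ of $w(\cdot)$, let $E_w$ be the orthogonal complement of $\bigcup_{a>w}V_a$ in $V_w$. Then $\R^d$ is the orthogonal sum of the $E_w$. Let $H$ act on $E_w$ as multiplication by $w$.

For a nonzero $v\in E_w$ we have $v^TM(\mu)v\to c_v>0$. In an eigenbasis of $H$, the positive definite matrix $M(\mu)$ therefore has bounded diagonal as $\mu\to0$. It is bounded and semialgebraic, so it has a limit $M_0\succeq0$. The kernel of $M_0$ contains no eigenvector of $H$.

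Since $N_{\mu/2}(W)\subset N_\mu(W)$, Lemma~\ref{lem:center} gives $X(\mu/2)\preceq8d^2X(\mu)$. Multiplying on both sides by $\mu^{-H/2}$ and passing to the limit, we get
\[
2^{-H/2}M_0\,2^{-H/2}\preceq8d^2M_0.
\]
Thus $\ker M_0$ is invariant under $2^{-H/2}$. If it were nonzero, it would contain an eigenvector of $H$. Hence $M_0\succ0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Take $H$ from Lemma~\ref{lem:limit}. That lemma and \eqref{eq:crude} provide $c\ge1$ with $c^{-1}\mu^H\preceq X(\mu)\preceq c\mu^H$ for all $\mu\in(0,1]$. Then $Y(\mu)\preceq c\mu^{I-H}$. By Lemma~\ref{lem:center}, $H$ is an exponent matrix with constant $4dc$.

Now let $H$ be any exponent matrix, with constant $\kappa$. Applying the definition to $X(\mu)/(2d)$ and $Y(\mu)/(2d)$ gives
\begin{equation}\label{eq:sandwich}
(2d\kappa)^{-1}\mu^H\preceq X(\mu)\preceq2d\kappa\,\mu^H\qquad(0<\mu\le1).
\end{equation}
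So $V_a$ is the sum of the eigenspaces of $H$ with eigenvalue at least $a$, and this determines $H$. The formula for $H(W^\perp)$ follows from the symmetry of the definition.

A positive semidefinite $X\in W$ of norm $1$ satisfies $X\preceq\kappa\mu^H$ for all $\mu$, so its range lies in $\ker H$. Finally, let $P_0$ be the orthogonal projector onto $\ker H$. Then $X(\mu)$ converges to $P_0M_0P_0$, which lies in $W$ and has range $\ker H$.
\end{proof}

\begin{Rem}\label{rem:grassmann}
The space $W$ contains a positive definite matrix if and only if $H=0$. In this case let $\rho$ be the minimum of $\dist(Y,W^\perp)$ over all $Y\succeq0$ of norm $1$, so that $1/\rho$ is the Grassmann condition number \cite{AB}. Definition~\ref{def:exp} gives $1/(\rho\sqrt d)\le\kappa(W)\le1/\rho$. The case $H=I$ is dual. In all other cases the Grassmann condition number is infinite, while $\kappa(W)$ is finite.
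\end{Rem}

\subsection{Feasibility types}
Let $L=L_0+\lin(L)\subset\sym^{d-1}$ be an affine space. It is \emph{feasible} if it contains a positive semidefinite matrix, and \emph{strongly feasible} if it contains a positive definite one. It is \emph{strongly infeasible} if there is $Y\succeq0$ orthogonal to $\lin(L)$ with $\scp{Y,L_0}<0$, and \emph{stably infeasible} if one can take $Y\succ0$; see \cite[Section~2]{NS} for the equivalent geometric definitions. The remaining infeasible spaces are \emph{weakly infeasible}. Following \cite{NS}, we homogenize $L$ to the space of block diagonal matrices
\[
\wh L=\{X\oplus(x_0) : x_0\in\R,\ X\in x_0L_0+\lin(L)\}\subset\sym^d.
\]

\begin{Prop}\label{prop:types}
Let $H=H(\wh L)$. The last unit vector $e$ is an eigenvector of $H$. If $w_*$ is its eigenvalue, then $L$ is
\begin{enumerate}
\item feasible if and only if $w_*=0$, and strongly feasible if and only if $H=0$;
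\item strongly infeasible if and only if $w_*=1$, and stably infeasible if and only if $H=I$;
\item weakly infeasible if and only if $0<w_*<1$.
\end{enumerate}
\end{Prop}

\begin{proof}
Conjugation by the reflection $I-2ee^T$ fixes $\wh L$. By uniqueness it fixes $H$, so $e$ is an eigenvector. The space $L$ is feasible exactly when some $X\succeq0$ in $\wh L$ has $e^TXe>0$. By Theorem~\ref{thm:exp}, this means that $e$ is not orthogonal to $\ker H$, that is, $w_*=0$. It is strongly feasible exactly when $\wh L$ contains a positive definite matrix. This proves (1).

The space $\wh L^\perp$ consists of the matrices whose diagonal blocks are some $Y\in\lin(L)^\perp$ and the number $-\scp{Y,L_0}$. The same argument for $\wh L^\perp$ and $I-H$ therefore proves (2), and (3) follows.
\end{proof}

\section{Infeasibility certificates}\label{sec:cert}

\subsection{Graded facial reduction}
Let $H\in\sym^d$ have spectrum $\Sigma\subset[0,1]$, eigenspaces $E_w$ and orthogonal eigenprojectors $P_w$. The block $P_uXP_v$ of a matrix $X$ has \emph{weight} $(u+v)/2$. Let $\sym_\omega$, $\sym_{\le\omega}$ and $\sym_{\ge\omega}$ be the spaces of symmetric matrices whose nonzero blocks have weight equal to, at most, and at least $\omega$. The orthogonal projection onto $\sym_\omega$ is $\pi_\omega$.

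\begin{Def}\label{def:cert}
A \emph{graded certificate} for $W$ consists of such a matrix $H$ and matrices
\[
A_w\in W\cap\sym_{\le w}\quad(w\in\Sigma,\ w<1),\qquad
B_w\in W^\perp\cap\sym_{\ge w}\quad(w\in\Sigma,\ w>0),
\]
such that each of the quadratic forms $A_w$ and $B_w$ is positive definite on $E_w$.
\end{Def}

To see the facial reduction sequences, put $U_w=\bigoplus_{u\le w}E_u$. On $U_w$, the form $B_w$ agrees with $P_wB_wP_w\succeq0$. So a positive semidefinite $X\in W$ with range in $U_w$ has range in $\bigoplus_{u<w}E_u$. Taken in decreasing order of $w$, the $B_w$ reduce the cone to the face of matrices with range in $\ker H$. If this face is nonzero, $A_0$ is a point of $W$ in its relative interior. The $A_w$ do the same for $W^\perp$, in increasing order.

For $W=\wh L$, a graded certificate thus contains a feasible point of maximal rank if $w_*=0$, and a strongly separating hyperplane if $w_*=1$. If $w_*>0$, it contains an iterated infeasibility certificate as in \cite[Theorem~3.4]{NS}.

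We define the \emph{relative gap} $\delta(H)$ as the largest $\delta\le1$ such that
\[
|u-w|\ge\delta\,w(1-w)\qquad\text{for all distinct }u,w\in\Sigma.
\]
For instance, $\delta(H)\ge1/q$ if $\Sigma\subset\frac1q\mathbb Z$. Also $\delta(H)\ge1/2$ if every eigenvalue has the form $2^{-j}$ or $1-2^{-j}$ with an integer $j\ge0$.

\begin{Thm}\label{thm:cert}
Every linear space $W\subset\sym^d$ has a graded certificate, and in each of them $H=H(W)$. If $C\ge1$ is such that all $A_w,B_w$ have norm at most $C$ and least eigenvalue at least $1/C$ on $E_w$, then
\[
\log\kappa(W)\le\log d+\frac{8(d+1)}{\delta(H)}\log(2d^3C^2).
\]
\end{Thm}

For the existence part we use the \emph{initial space}
\[
\init(W)=\bigoplus_\omega\pi_\omega(W\cap\sym_{\le\omega}).
\]
Its orthogonal complement is $\bigoplus_\omega\pi_\omega(W^\perp\cap\sym_{\ge\omega})$. Indeed, the two spaces have dimensions $\dim W$ and $\dim W^\perp$. They are orthogonal because $\scp{\pi_\omega X,\pi_\omega Y}=\scp{X,Y}$ for $X\in\sym_{\le\omega}$ and $Y\in\sym_{\ge\omega}$.

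\begin{Lem}\label{lem:initial}
For $H=H(W)$, the limit $M_0$ in Lemma~\ref{lem:limit} satisfies
\[
M_0\in\mathcal A:=\init(W)+\sym_1,\qquad M_0^{-1}\in\mathcal B:=\init(W)^\perp+\sym_0.
\]
From any positive definite $A\in\mathcal A$ and $B\in\mathcal B$, one obtains a graded certificate by solving linear equations.
\end{Lem}

\begin{proof}
Let $Y\in W^\perp\cap\sym_{\ge\omega}$. Since $X(\mu)-\mu I\in W$, the matrix $M(\mu)-\mu^{I-H}$ is orthogonal to $\mu^{-\omega}\mu^{H/2}Y\mu^{H/2}$. The latter tends to $\pi_\omega Y$, and the limit of $\mu^{I-H}$ lies in $\sym_1$. Hence $M_0\in\mathcal A$. Likewise, for $X\in W\cap\sym_{\le\omega}$, the matrix $M(\mu)^{-1}-\mu^H$ is orthogonal to $\mu^{\omega}\mu^{-H/2}X\mu^{-H/2}$, which tends to $\pi_\omega X$. Hence $M_0^{-1}\in\mathcal B$.

Let $A\in\mathcal A$ be positive definite and let $w<1$ be an eigenvalue. There is $A_w\in W\cap\sym_{\le w}$ with $\pi_wA_w=\pi_wA$. As a quadratic form, it agrees with $A$ on $E_w$. The $B_w$ are obtained from $B$ in the same way.
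\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Existence follows from Lemma~\ref{lem:initial}. Now take any graded certificate, and write $\delta=\delta(H)$ and $\Gamma=2d^3C^2$. We verify Definition~\ref{def:exp} with the stated constant. The two bounds are symmetric, so we treat $X\in N_\mu(W)$, where $\mu=2^{-t}$.

Put $x_w=\opnorm{P_wXP_w}\le1$. Since $X\succeq0$, we have $\norm{P_uXP_v}\le\sqrt{d\,x_ux_v}$. For $w>0$, expanding the inequality $\scp{B_w,X}\le C\mu$ in blocks gives
\begin{equation}\label{eq:rec}
x_w\le\Gamma\max\bigl(\{\mu\}\cup\{\sqrt{x_ux_v} : u+v\ge2w,\ (u,v)\ne(w,w)\}\bigr).
\end{equation}
Let $s=8\delta^{-1}\log\Gamma$, and define a convex function on $[0,1]$ by
\[
a(u)=tu-s-s\sum_{w\in\Sigma\cap(0,1)}\min\Bigl(\frac uw,\frac{1-u}{1-w}\Bigr).
\]
We claim that $m:=\max_{w\in\Sigma}x_w2^{a(w)}$ is at most $1$.

Suppose that $m>1$ and that the maximum is attained at $w$. Then $a(w)>0>a(0)$, so $w>0$. We have $\Gamma\mu2^{a(w)}\le\Gamma2^{-s}\le1$. Hence \eqref{eq:rec} gives $x_w\le\Gamma\sqrt{x_ux_v}$ for a pair $(u,v)\neq(w,w)$ with $u+v\ge2w$. In particular $w<1$. The slope of $a$ jumps by $s/(w(1-w))$ at $w$. If $\lambda$ is the mean of the two slopes, convexity gives
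\[
a(z)\ge a(w)+\lambda(z-w)+\frac{s\,|z-w|}{2w(1-w)}\qquad(0\le z\le1).
\]
Taking $z=0$ shows that $\lambda>0$. Taking $z=u$ and $z=v$ then gives
\[
a(u)+a(v)\ge2a(w)+s\delta/2=2a(w)+4\log\Gamma.
\]
Therefore $m=x_w2^{a(w)}\le\Gamma m\,2^{a(w)-(a(u)+a(v))/2}\le m/\Gamma$, a contradiction.

It follows that $x_w\le2^{s(d+1)}\mu^w$ for all $w\in\Sigma$. By the Cauchy--Schwarz inequality, $X\preceq d\sum_wP_wXP_w\preceq d\,2^{s(d+1)}\mu^H$. So $H$ is an exponent matrix, and $H=H(W)$ by Theorem~\ref{thm:exp}.
\end{proof}

\subsection{Rationality}
Stably infeasible programs with rational data have rational certificates \cite[Remark~3.6]{NS}. This is the case $H=I$ of the following statement.

\begin{Prop}\label{prop:rational}
The eigenvalues of $H(W)$ are rational, with a common denominator at most $3^d$. If $W$ is defined over $\Q$, the entries of $H(W)$ generate a number field $F(W)\subset\R$. In this case, a subfield of $\R$ contains the entries of some graded certificate if and only if it contains $F(W)$.
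\end{Prop}

\begin{proof}
Let $w_1,\ldots,w_r$ be the distinct eigenvalues. Consider all equations of the forms $w_i+w_j=2w_k$, $w_i=0$ and $w_i=1$ that they satisfy. If this linear system had a second solution, it would have solutions $w'\neq w$ arbitrarily close to $w$. A close enough $w'$ has distinct coordinates in $[0,1]$, takes the values $0$ and $1$ at the same indices as $w$, and gives each expression $w_i+w_j-2w_k$ the same sign. A graded certificate would then remain one after replacing $H$ by $\sum_iw_i'P_{w_i}$, contrary to Theorem~\ref{thm:cert}. So the solution is unique. The coefficient vectors have length at most $\sqrt6$, and Cramer's rule and Hadamard's inequality bound the denominator.

If $W$ is defined over $\Q$ and $a\in\Q$, the space $V_a$ in \eqref{eq:flag} is defined by a first-order formula with rational coefficients, and so is its orthogonal projector. By the Tarski--Seidenberg theorem, this projector has algebraic entries. Hence so does $H$.

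Each $P_w$ is a polynomial in $H$ with rational coefficients. Thus $\mathcal A$ and $\mathcal B$ are defined over $F(W)$, and their $F(W)$-points are dense in them. Lemma~\ref{lem:initial} now gives a graded certificate over $F(W)$. Conversely, every graded certificate contains $H(W)$.
\end{proof}

\section{An exact algorithm}\label{sec:alg}

In this section, $W\subset\sym^d$ is given by a rational basis, and $\tau\ge d$ is the size of the input. We write $H=H(W)$, $\kappa=\kappa(W)$ and $D=[F(W):\Q]$. Let $h$ be the largest absolute logarithmic height of an entry of $H$. Appendix~\ref{sec:app} collects the standard algorithmic facts that we use.

\begin{Thm}\label{thm:main}
There is a deterministic algorithm which, given only a rational basis of $W$, computes the field $F(W)$, the matrix $H(W)$, and a graded certificate over $F(W)$. Its number of bit operations is polynomial in $\tau$, $\log\kappa$, $D$ and $h$.

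Applied to $W=\wh L$, it determines the feasibility type of any rational affine space $L$ within this bound. It returns an exact feasible point of maximal rank or an exact iterated infeasibility certificate.
\end{Thm}

\subsection{Following the central path}
We first assume that an integer $\beta\ge\max\{\tau,\log\kappa,D,h\}$ is known. The word \emph{polynomial} refers to $\beta$ unless other parameters are named, and all polynomials are independent of the instance. A \emph{spectral projector} is a sum of some of the eigenprojectors $P_w$ of $H$.

\begin{Lem}\label{lem:recognize}
There is a positive integer $p$, polynomial in $\beta$, such that any spectral projector $Q$ can be computed exactly in polynomial time from a rational matrix $Q'$ with $\opnorm{Q-Q'}\le2^{-p}$. Any $2d$ spectral projectors can then be written over a common primitive element, in polynomial time and with polynomial size.
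\end{Lem}

\begin{proof}
We have $P_w=\prod_{u\ne w}(H-uI)/(w-u)$. By Proposition~\ref{prop:rational}, every entry of $Q$ has the form $f/n$, where $f$ is an integer polynomial of degree less than $d$ in the entries of $H$. The integer $n$ and the sum of the absolute values of the coefficients of $f$ are at most $2^{d^{O(1)}}$. So the entries of $Q$ lie in $F(W)$ and have height at most $d^3h+d^{O(1)}$. Now apply (A1) and (A2).
\end{proof}

Two eigenvalues of $H$ can be exponentially close. To separate them we must reach $\mu=2^{-t}$ for exponentially large $t$, where $X(\mu)$ cannot be written down. We use the following substitute.

\begin{Def}
Let $t$ and $\Delta$ be positive integers. A \emph{$\Delta$-chart at time $t$} consists of nonzero, mutually orthogonal spectral projectors $Q_a$ with sum $I$, given exactly as in Lemma~\ref{lem:recognize}, and integers $e_a$ in binary, such that
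\[
|2e_a-tw|\le\Delta\quad\text{for every eigenvalue $w$ of $H$ on the range of }Q_a.
\]
\end{Def}

To a chart we attach
\[
\mu=2^{-t},\qquad T=\sum_a2^{e_a}Q_a,\qquad G=T\mu^HT.
\]
The eigenvalues of $G$ are the numbers $2^{2e_a-tw}$, which lie in $[2^{-\Delta},2^\Delta]$. The matrix $T$ is never expanded.

\begin{Lem}\label{lem:projection}
Given a $\Delta$-chart at time $t$, the orthogonal projection $\Pi$ onto $TWT$ can be approximated to within $2^{-b}$ in time polynomial in $\beta$, $\Delta$, $\log t$ and $b$.
\end{Lem}

\begin{proof}
Let $g_1<\dots<g_n$ be the distinct sums $e_a+e_{a'}$, so that $n\le d^2$. The maps $\rho_c(X)=\sum_{e_a+e_{a'}=g_c}Q_aXQ_{a'}$ are mutually orthogonal projections, and $TXT=\sum_c2^{g_c}\rho_c(X)$. For each $c$, we compute matrices $Z_{c,i}$ in the space
\[
\{X\in W : \rho_{c'}(X)=0\text{ for all }c'>c\}
\]
whose images under $\rho_c$ form a basis of the image of that space. Together they form a basis of $W$. This is exact linear algebra, and it uses only the order of the sums $e_a+e_{a'}$. So the $Z_{c,i}$ have size polynomial in $\beta$.

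A basis of $TWT$ is given by
\[
2^{-g_c}TZ_{c,i}T=\rho_c(Z_{c,i})+\sum_{c'<c}2^{g_{c'}-g_c}\rho_{c'}(Z_{c,i}).
\]
The linear map $\Phi$ with these columns is block triangular. Its diagonal blocks do not involve the values $g_c$, and all the factors $2^{g_{c'}-g_c}$ are at most $1$. By (A3), there is $\Gamma\ge1$ with $\log\Gamma$ polynomial in $\beta$ such that all blocks have norm at most $\Gamma$ and the diagonal blocks have least singular value at least $1/\Gamma$. For a coefficient vector $x=(x_c)$ we get
\[
\norm{x_c}\le\Gamma\norm{\Phi x}+\Gamma^2\sum_{c'>c}\norm{x_{c'}},
\]
and hence $\norm x\le(1+\Gamma^2)^n\norm{\Phi x}$ by back substitution. A perturbation of $\Phi$ of norm at most $2^{-b}(1+\Gamma^2)^{-n}$ therefore changes the projection onto its range by at most $2^{-b}$. We obtain a rational matrix this close to $\Phi$ by dropping the negligible factors $2^{g_{c'}-g_c}$ and rounding the remaining terms.
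\end{proof}

Put $\sigma=\beta+2d+4$, so that $2^\sigma\ge10d^2\kappa$.

\begin{Lem}\label{lem:local}
Given a $\Delta$-chart at time $t$, a rational matrix $U$ with
\[
2^{-\sigma}G\preceq U\preceq2^\sigma G
\]
can be computed in time polynomial in $\beta$, $\Delta$ and $\log t$.
\end{Lem}

\begin{proof}
Put $Z=TX(\mu)T$, $J=\mu T^2$ and $J'=T^{-2}$. By Lemma~\ref{lem:center},
\[
Z-J\in TWT,\quad Z^{-1}-J'\in(TWT)^\perp,\quad\scp{Z,J'}\le2d,\quad\scp{Z^{-1},J}\le2d.
\]
By \eqref{eq:sandwich}, we have $(2d\kappa)^{-1}G\preceq Z\preceq2d\kappa\,G$. Moreover $-\Delta\le2e_a\le t+\Delta$. So $Z$, $Z^{-1}$, $J$ and $J'$ all have norm at most $R:=2d^22^{\beta+\Delta}$. Let $\eta=1/(3R)$, and consider the four convex functions
\begin{equation}\label{eq:four}
\norm{(1-\Pi)(U-J)},\quad\norm{\Pi(V-J')},\quad\scp{U,J'}-2d,\quad\scp{V,J}-2d
\end{equation}
of $(U,V)\in\sym^d\times\sym^d$. They are $R$-Lipschitz, and they are at most $0$ at $(Z,Z^{-1})$.

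Suppose that they are at most $\eta$ at a point $(U,V)$ with
\begin{equation}\label{eq:lmi}
\begin{pmatrix}U&I\\I&V\end{pmatrix}\succeq0,\qquad\norm U,\norm V\le2R.
\end{equation}
Then $U\succ0$ and $V\succeq U^{-1}$. Since $\scp{J,J'}\ge0$, we have
\[
\scp{U,Z^{-1}}\le\scp{U-J,Z^{-1}-J'}+\scp{U,J'}+\scp{J,Z^{-1}}\le2R\eta+4d+\eta\le5d.
\]
So $U\preceq5dZ$ by \eqref{eq:trace}. In the same way $V\preceq5dZ^{-1}$, and hence $U\succeq Z/(5d)$. Such a matrix $U$ has the required property.

It remains to find one. We can approximate $\Pi$ by Lemma~\ref{lem:projection}, and $J$ and $J'$ directly from the chart. With polynomially many digits, we obtain rational versions of the functions \eqref{eq:four} that are within $\eta/4$ of the true ones for $\norm U,\norm V\le2R$. Consider the convex set where \eqref{eq:lmi} holds and these versions are at most $\eta/2$. It contains the ball of radius $\varepsilon=\eta/(8dR)$ around $(Z+\varepsilon I,Z^{-1}+\varepsilon I)$. So (A4) finds a rational point in it within the stated time.
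\end{proof}

The next lemma is the main step. It restores the accuracy of a chart, so that no loss accumulates from one round to the next. We fix
\[
g=2(p+\sigma+3),\qquad\Delta_0=dg+\sigma+2.
\]

\begin{Lem}\label{lem:refine}
Given a $2\Delta_0$-chart at time $t$, a $\Delta_0$-chart at time $t$ can be computed in time polynomial in $\beta$ and $\log t$.
\end{Lem}

\begin{proof}
Compute $U$ by Lemma~\ref{lem:local}. We treat each index $a$ separately. Put $U_a=Q_aUQ_a$. Let $\lambda_1\ge\dots\ge\lambda_n$ and $\gamma_1\ge\dots\ge\gamma_n$ be the eigenvalues of $U_a$ and of $G$ on the range of $Q_a$. By the min-max principle, $2^{-\sigma}\le\lambda_i/\gamma_i\le2^\sigma$. The integers $\ell_i=\lfloor\log\lambda_i\rfloor$ therefore satisfy
\begin{equation}\label{eq:ell}
|\ell_i-\log\gamma_i|\le\sigma+1.
\end{equation}
They lie in a range of polynomial length, and we find them by computing the inertia of $U_a-2^\ell I$ for each integer $\ell$ in that range.

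Call $i$ a \emph{cut} if $\ell_i-\ell_{i+1}>g$. At a cut we have $\gamma_i>\gamma_{i+1}$ by \eqref{eq:ell}. On the range of $Q_a$, the matrices $G$ and $H$ have the same eigenspaces. So the projector $Q$ onto the first $i$ eigenvectors of $G$ in this range is a spectral projector. We show how to compute it.

Let $\wt Q$ be the projector onto the first $i$ eigenvectors of $U_a$. For a unit vector $v$ in the range of $Q_a-Q$,
\[
\lambda_i\norm{\wt Qv}^2\le v^TU_av\le2^\sigma\gamma_{i+1}\le2^{2\sigma}\lambda_{i+1}.
\]
Since $Q$ and $\wt Q$ have the same rank, and $\wt QQ_a=\wt Q$, this gives
\[
\opnorm{Q-\wt Q}=\opnorm{\wt Q(I-Q)}\le2^\sigma\sqrt{\lambda_{i+1}/\lambda_i}\le2^{\sigma+1-g/2}.
\]
For $\vartheta=2^{\lfloor(\ell_i+\ell_{i+1})/2\rfloor}$ we also have
\[
\opnorm{U_a(U_a+\vartheta I)^{-1}-\wt Q}\le\max\{\vartheta/\lambda_i,\ \lambda_{i+1}/\vartheta\}\le2^{2-g/2}.
\]
So the computable matrix $U_a(U_a+\vartheta I)^{-1}$ is within $2^{\sigma+2-g/2}=2^{-p-1}$ of $Q$. We round it and recover $Q$ by Lemma~\ref{lem:recognize}.

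The cuts divide $\{1,\ldots,n\}$ into intervals. Taking differences of the projectors just found, we split $Q_a$ into one spectral projector for each interval. To the interval starting at $j$ we assign the integer $e=e_a-\lfloor\ell_j/2\rfloor$. Let $i$ lie in this interval and write $\gamma_i=2^{2e_a-tw}$. Then $|\ell_i-\ell_j|\le dg$, so \eqref{eq:ell} gives
\[
|2e-tw|\le|\log\gamma_i-\ell_j|+1\le dg+\sigma+2=\Delta_0.
\]
This is the required chart. We encode its projectors afresh by Lemma~\ref{lem:recognize}, so their size is bounded in terms of $\beta$ alone.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $\beta$ is known. The single projector $I$ with the integer $0$ is a $\Delta_0$-chart at time $1$. Doubling all the $e_a$ turns a $\Delta_0$-chart at time $t$ into a $2\Delta_0$-chart at time $2t$, and Lemma~\ref{lem:refine} turns this into a $\Delta_0$-chart. After $O(d+\log\Delta_0)$ rounds we reach a time $t\ge4\cdot9^d\Delta_0$.

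At this time, at most one fraction with denominator at most $3^d$ lies within $\Delta_0/t$ of $2e_a/t$. By Proposition~\ref{prop:rational}, $H$ has a single eigenvalue $w_a$ on the range of $Q_a$, and continued fractions find it. We have thus computed $H=\sum_aw_aQ_a$, and (A2) gives $F(W)$.

Next we compute the space $\mathcal A$ of Lemma~\ref{lem:initial} and its orthogonal projection $\Pi_{\mathcal A}$, exactly over $F(W)$. Put $c=2d\,2^\beta$. By \eqref{eq:sandwich}, the matrix $M_0\in\mathcal A$ satisfies $I/c\preceq M_0\preceq cI$. Let $\Pi'$ be a rational linear map on $\sym^d$ whose values are within $1/(4c)$ of those of $\Pi_{\mathcal A}$ on the ball of radius $2dc$. The convex set
\[
\{A'\in\sym^d : \norm{A'}\le2dc,\ \Pi'(A')\succeq I/(2c)\}
\]
contains the ball of radius $1/(4c)$ around $M_0$. By (A4) we find a rational point $A'$ in it. Then $A=\Pi_{\mathcal A}(A')$ is a positive definite element of $\mathcal A$ with entries in $F(W)$. We find $B\in\mathcal B$ in the same way, and Lemma~\ref{lem:initial} yields a graded certificate. The total time is bounded by a fixed polynomial in $\beta$.

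If $\beta$ is not known, we try $\beta=\tau,2\tau,4\tau,\ldots$, abandoning a run if a step fails or if the time bound is exceeded. We check each output against Definition~\ref{def:cert}, which takes polynomial time by (A3). By Theorem~\ref{thm:cert}, an output that passes is correct. This happens at the latest when $\beta\ge\max\{\tau,\log\kappa,D,h\}$.

The claims about $L$ follow from Proposition~\ref{prop:types} and the discussion after Definition~\ref{def:cert}.
\end{proof}

\subsection{Running time and certificate size}

\begin{Cor}\label{cor:output}
Suppose that the rational space $W$ has a graded certificate of bit size $S$ over some real number field. Then the algorithm of Theorem~\ref{thm:main} runs in time polynomial in $\tau$, $S$ and $1/\delta(H)$.
\end{Cor}

\begin{proof}
The certificate contains $H(W)$, so $D\le S$ and $h$ is polynomial in $S$. The matrices $P_wA_wP_w+I-P_w$ and $P_wB_wP_w+I-P_w$ are positive definite and have size polynomial in $S$. By (A3), the constant $C$ in Theorem~\ref{thm:cert} can be chosen with $\log C$ polynomial in $S$. That theorem then bounds $\log\kappa$.
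\end{proof}

So whenever $1/\delta(H)$ is polynomially bounded, the running time is polynomial in the time needed to read the input and print a shortest graded certificate. In the following example, the irrationality occurs only at the slowest scale of the central path.

\begin{Exm}
Let $n$ be a positive integer that is not a square, and let $k\ge1$. Let $W\subset\sym^{2k+4}$ consist of the matrices $R_1\oplus R_2\oplus K_1\oplus\dots\oplus K_k$ with
\[
R_1=\begin{pmatrix}y&nx\\nx&ny\end{pmatrix}+s_1I,\qquad
R_2=\begin{pmatrix}nx&y\\y&x\end{pmatrix}+s_1I,\qquad
K_i=\begin{pmatrix}x&s_i\\s_i&s_{i+1}\end{pmatrix},
\]
where $x,y,s_1,\ldots,s_k$ are free and $s_{k+1}=0$. Let $H$ have the eigenvalue $2^{-k}$ on $v_1=(\sqrt n,-1)^T$ in the first block and on $v_2=(1,-\sqrt n)^T$ in the second. Let it have the eigenvalue $2^{i-k}$ on the second unit vector of the block $K_i$, and let it vanish on the orthogonal complement of all these vectors.

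We obtain a graded certificate as follows. The matrix $A_0$ is given by $x=1$, $y=\sqrt n$ and $s=0$. For $w=2^{i-1-k}$, the matrix $A_w$ is the coefficient of $s_i$. The $B_w$ represent the linear forms $(K_k)_{22}$, the forms $(K_i)_{22}-(K_{i+1})_{12}$ for $i<k$, and
\[
v_1^TR_1v_1+\sqrt n\,v_2^TR_2v_2-(1+n)(1+\sqrt n)(K_1)_{12}.
\]
Hence $F(W)=\Q(\sqrt n)$ and $\delta(H)\ge1/2$. The only positive semidefinite point with $x=1$ is $A_0$.

Now take $x=1$, $s_i=\varepsilon^{2^{i-1}}$ for $i\le k$, and any $y$ with $|y-\sqrt n|\le\varepsilon/n$. This element of $W$ becomes positive semidefinite when $\varepsilon^{2^k}$ is added to its last diagonal entry. So a residual of $\varepsilon^{2^k}$ allows an error of $\varepsilon/n$ in $y$. Nevertheless, the algorithm finds $\Q(\sqrt n)$ and the exact solution in time polynomial in $k$ and $\log n$.

The block structure plays no role in this. For any invertible rational matrix $\Lambda$, the matrices $\Lambda A_w\Lambda^T$ and $\Lambda^{-T}B_w\Lambda^{-1}$ form a graded certificate for $\Lambda W\Lambda^T$, with the flag $(\Lambda U_w)$ and the same exponents. The running time for this space is polynomial in $k$, $\log n$ and the size of $\Lambda$.
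\end{Exm}

\begin{Rem}\label{rem:limits}
Theorem~\ref{thm:main} is not a worst-case polynomial bound, since $\log\kappa$, $D$ and $h$ need not be polynomial in $\tau$. A graded certificate describes both $W$ and $W^\perp$. A single feasible point or a one-sided infeasibility certificate may be shorter and may lie in a smaller field, and we prove no bound in terms of those. Finally, we do not know whether the dependence on $1/\delta(H)$ can be removed from Corollary~\ref{cor:output}.
\end{Rem}

\appendix
\section{Algebraic numbers and the ellipsoid method}\label{sec:app}

A real number field $\Q(\theta)$ is encoded by the minimal polynomial of $\theta$ and an isolating interval. Its elements are encoded by their rational coordinates in the power basis. Bit sizes include the encoding of the field.

For the absolute logarithmic height we refer to \cite[Chapter~3]{Waldschmidt}. The integer minimal polynomial of a number of degree $D$ and height $h$ has coefficients of absolute value at most $2^{D(h+1)}$. If $f$ is an integer polynomial of degree $r$ whose coefficients have absolute sum $c$, and $\alpha_1,\ldots,\alpha_n$ have height at most $h$, then $f(\alpha_1,\ldots,\alpha_n)$ has height at most $\log c+rnh$.

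\begin{enumerate}
\item[(A1)] The minimal polynomial of a real algebraic number of degree at most $D$ and height at most $h$ can be computed from $(D+h)^{O(1)}$ of its digits, in time polynomial in $D$ and $h$ \cite{KLL}.

\item[(A2)] Let $\alpha_1,\ldots,\alpha_n$ be given by minimal polynomials and isolating intervals. Suppose that they have height at most $h$ and generate a field of degree at most $D$. Then they can be written over a common primitive element in time polynomial in $n$, $D$ and $h$. Indeed, start with $\theta_0=0$, and let $\theta_i$ have maximal degree among the numbers $\theta_{i-1}+c\alpha_i$ with integers $0\le c\le D^2$. Then $\theta_i$ generates $\Q(\alpha_1,\ldots,\alpha_i)$. All these candidates have polynomial height, so (A1) finds their minimal polynomials. Factoring over $\Q(\theta_n)$ \cite{Lenstra} gives the coordinates of the $\alpha_i$.

\item[(A3)] Over an encoded real number field, the following take time polynomial in the bit size: solving linear equations, computing characteristic polynomials, deciding signs, and hence computing the inertia of a symmetric matrix. Elements can be approximated in time polynomial in their size and the number of digits. These tasks reduce to rational linear algebra and to computations with real roots of integer polynomials; see \cite[Chapters~8 and~10]{BPR}. A nonzero element of size $s$ has absolute value between $2^{-s^{O(1)}}$ and $2^{s^{O(1)}}$. Applied to a Gram determinant, this gives bounds of the same form for the singular values of a matrix of size $s$ with independent columns.

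\item[(A4)] Let a convex set be given by rational linear matrix inequalities and convex quadratic inequalities. Suppose that it lies in the ball of radius $R$ around the origin and contains a ball of radius $\varepsilon$, where $\varepsilon\le1\le R$ are known. The ellipsoid method finds a rational point in it in time polynomial in the size of the description and in $\log(R/\varepsilon)$ \cite[Theorem~3.2.1]{GLS}.
\end{enumerate}

\end{document}
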